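\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ep}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title[COMPARISON OF SENSORS IN OPTIMAL SWITCHING]{COMPARISON OF SENSORS IN OPTIMAL SWITCHING\\ PROBLEMS UNDER PARTIAL INFORMATION}
\author{Claude}
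\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
We ask when one observation process is worth at least as much as another in every optimal switching problem whose payoffs and costs depend on the hidden signal and on time. In the Kalman-Bucy setting this happens exactly when the two Riccati solutions are ordered. Our main result concerns non-linear filters. The signal is a uniformly elliptic diffusion with smooth bounded coefficients, the sensors $h$ and $h'$ are smooth and bi-Lipschitz, their gain $G$ is large, and decisions start after a positive period of observation. We compute the critical factor $\kappa^*$ by which $h$ must be amplified in order to replace $h'$. If $\kappa>\kappa^*$, then using $\kappa h$ instead of $h'$ loses $O(G^{-N})$ for every $N$. The bound is uniform over problems with any number of modes, payoffs bounded by one, costs of bounded relative oscillation in the state, and uniformly smooth mode-dependent drifts. If $\kappa<\kappa^*$, the worst-case loss stays bounded away from zero. The factor $\kappa^*$ is determined by the matrix square roots of the Fisher informations. It can be smaller, by an arbitrarily large ratio, than the factor needed to order the Fisher informations themselves.
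\end{abstract}

\maketitle

\section{Introduction}
\noindent
Optimal switching describes a facility which can be operated in finitely many modes and which pays a cost whenever the mode is changed. When the underlying state is observed, the problem is well understood through Snell envelopes and reflected backward stochastic differential equations, see \cite{DHP,HuT}. Li, Nystr\"om and Olofsson \cite{LNO} introduced the version in which the state $X$ is hidden and the manager only sees a noisy process $Y$. We consider the model
\begin{equation}\label{model}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad dY_t=G\,h(X_t)\,dt+dU_t,\qquad Y_0=0,
\end{equation}
where $X_t\in\R^n$, and $W$, $U$ are Brownian motions, independent of each other and of $X_0$. We call $h$ the \emph{sensor} and $G>0$ the \emph{gain}. Observations start at time $0$ and the facility is run on $[t_0,T]$. A strategy $\mu=(\tau_j,\xi_j)_j$, based on $Y$ alone, moves the facility to mode $\xi_j$ at time $\tau_j$. If $\mu_t$ denotes the current mode, the expected profit is
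\begin{equation}\label{profit}
J(\mu)=\E\Big[\int_{t_0}^Tf_{\mu_t}(X_t,t)\,dt-\sum_{\tau_j\le T}c_{\xi_{j-1},\xi_j}(X_{\tau_j},\tau_j)\Big].
\end{equation}
We write $v(Gh)=\sup_\mu J(\mu)$.

\subsection{Comparing sensors}
The computations in \cite{LNO} exhibit a value which increases with $G$. Olofsson \cite{Ol} proved this for a scalar Brownian signal with linear payoff, and proposed general Kalman-Bucy and non-linear filters as the next objects of study. Two different sensors are harder to compare than two gains, since in general neither observation can be produced by adding noise to the other. This leads to the question studied here: \emph{when can $h$ replace $h'$, whatever switching problem the manager is going to face?}

For a state which does not move, such questions belong to the comparison of experiments of Blackwell \cite{Bl} and Le Cam \cite{LC}. Linear Gaussian experiments are then ordered by their Fisher information matrices \cite{HaT}. Greenshtein \cite{Gr} treated sequential experiments, for which being more informative at each separate date is in general not enough. Renou and Venel \cite{RV} give characterizations in terms of garblings for finite models in discrete time, and allow the state to change. For a fixed Gaussian state of which one scalar functional matters, Liang, Mu and Syrgkanis \cite{LMS} use a time change to show that a smaller posterior variance at all times is better in stopping problems. To our knowledge no criterion in terms of the coefficients is known for a moving multi-dimensional signal, or for non-linear filters.

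\subsection{Contribution of the paper}
We prove two theorems. Theorem \ref{thm:KB} concerns Kalman-Bucy filters with an uncontrolled signal. It states that one sensor gives at least the value of another, in all problems with bounded Lipschitz data, if and only if its error covariance is smaller throughout $[t_0,T]$.

Theorem \ref{thm:main}, the main result, concerns non-linear filters. Let $b,\sigma$ be smooth and bounded, let $a=\sigma\sigma^*$ be uniformly elliptic, let $h,h'$ be smooth and bi-Lipschitz, and let $t_0>0$. Put
\begin{equation}\label{kappa}
\begin{gathered}
\Sigma_h=\big(a^{1/2}\,Dh^*Dh\,a^{1/2}\big)^{1/2},\\
\kappa^*(h,h')=\inf\{\kappa>0:\ \Sigma_{h'}(x)\le\kappa\,\Sigma_h(x)\text{ for all }x\}.
\end{gathered}
\end{equation}
If $\kappa>\kappa^*$, then
\[
v(\kappa Gh)\ge v(Gh')-C_NG^{-N}\qquad\text{for every }N.
\]
One constant $C_N$ serves all problems in the class $\cP$ of Section \ref{sec:prel}. This class puts no bound on the number of modes, requires no smoothness of the payoffs, and lets the mode control the drift of $X$. If $\kappa<\kappa^*$, the largest loss over $\cP$ does not tend to zero.

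The square root in \eqref{kappa} matters, because squaring does not preserve the order of matrices. A sensor may have an arbitrarily small fraction of the Fisher information of another in some direction and still be able to replace it, see Section \ref{sec:ex}.

Approximations of filters with small observation noise are classical \cite{KBS,Pi86,Pi91}, and we use their scaling and their leading-order filter. Knowing the accuracy of two filters does not, however, order the values, since switching costs make the value depend on the whole evolution of the filter. We let the owner of $h$ manufacture, in real time, a substitute for the observation of $h'$. The substitute need not have the right joint law with the path of $X$. It is enough that its past has the right joint law with the present value of $X$. Much as in Gy\"ongy's mimicking theorem \cite{Gy}, this follows if its drift is a conditionally unbiased estimator of $Gh'(X_t)$. The conditional law in question depends on the estimator itself. The central point of the paper is that this feedback is stable (Lemma \ref{lem:spec}), so that the bias can be removed to all orders.

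\subsection{Organization of the paper}
Section \ref{sec:prel} contains the assumptions. Section \ref{sec:filter} recalls the Zakai equation and settles the Kalman-Bucy case. Section \ref{sec:imit} reduces the comparison of values to a comparison of laws. Section \ref{sec:scheme} constructs the substitute observation. In Section \ref{sec:conv} we state and prove the main theorem. Section \ref{sec:ex} gives examples, and Section \ref{sec:sum} lists what remains open.

\section{Preliminaries and Assumptions}\label{sec:prel}
\noindent
We write $C_b^\infty$ for the smooth functions which are bounded together with each derivative, and $\|\cdot\|_{r,\infty}$ for the $C^r$-norm. Symmetric matrices are ordered as quadratic forms. The distance between two laws is $\sup_{|\phi|\le1}|\nu(\phi)-\nu'(\phi)|$.

Except in Subsection \ref{sec:KB}, we assume that $0<t_0<T$, that $b,\sigma\in C_b^\infty$, and that $a=\sigma\sigma^*$ is uniformly positive definite. The law of $X_0$ is arbitrary. A \emph{sensor} is a smooth map $h$ from $\R^n$ to some Euclidean space whose derivatives of order at least one are bounded. It is \emph{regular} if $|h(x)-h(y)|\ge c|x-y|$ for some $c>0$.

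Fix constants $L\ge1$ and $L_r\ge\|b\|_{r,\infty}$, $r\ge0$. A problem in the class $\cP$ consists of a finite set of modes, an initial mode $\xi_0$, Borel functions $f_i$, $c_{i,j}$ and drifts $b_i$ such that
\begin{equation}\label{class}
|f_i|\le1,\qquad 0\le c_{i,j}(x,t)\le L\,c_{i,j}(y,t),\qquad \|b_i\|_{r,\infty}\le L_r
\end{equation}
for all $x,y,t,r$. After time $t_0$ the drift $b$ in \eqref{model} is replaced by $b_{\mu_t}$. The model of \cite{LNO} has $b_i=b$. The condition on the costs holds if they are non-negative and depend only on time. For a suitable $L$ it also holds if they are bounded above and away from zero, as in \cite{LNO}. Since two different observation processes are to be compared, we do not let $f_i$ or $c_{i,j}$ depend on $Y$.

A strategy is a finite sequence $(\tau_j,\xi_j)$ of non-anticipative Borel functionals of the observed path, with $\tau_1\le\tau_2\le\dots$ taking values in $[t_0,T]\cup\{\infty\}$. Its length is arbitrary. Equations involving the current mode are solved successively between the switching times. Giving the manager random variables independent of $(X_0,W,U)$ does not increase the value, as one sees by conditioning on them.

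For a regular sensor $h$ we put
\[
H=Dh,\qquad P=a^{1/2}\Sigma_h^{-1}a^{1/2},\qquad K=PH^*.
\]
These functions belong to $C_b^\infty$, $P$ is uniformly positive definite, and $PH^*HP=a$. Hence
\begin{equation}\label{ric}
KK^*=a,\qquad KH=aP^{-1}.
\end{equation}
Primes indicate the same objects for $h'$. Note that $\Sigma_{h'}\le\kappa\Sigma_h$ if and only if $P\le\kappa P'$, and that passing from $h$ to $\kappa h$ turns $P$ into $P/\kappa$.

Constants $C,c>0$ may depend on the fixed data above, on the sensors and on the order of an expansion. They never depend on $G$, on the problem in $\cP$, or on the strategy.

\section{The filtering problem}\label{sec:filter}
\noindent
Let the observation consist of an initial variable and a process $I$ which, under a reference law $\PP^0$, is an independent Brownian motion. Let $\cL$ be a uniformly elliptic diffusion generator on $\R^q$ and $k$ a vector-valued function on $\R^q$. Assume that $k$ and the coefficients of $\cL$ are predictable functionals of the observation, bounded together with each space derivative. Consider
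\begin{equation}\label{spde}
du=(\cL^*u+R^0)\,ds+(ku+R^1)\cdot dI.
\end{equation}
We use the following facts from \cite[Section 5]{Kr}, conditionally on the initial variable. Equation \eqref{spde} is uniquely solvable in the $L^2$-Sobolev spaces of every real order, also when a multiple of $u$ is added to the drift. If $R^1=0$, $R^0\ge0$ and $u_0\ge0$, then $u\ge0$.

Suppose that a diffusion $\Xi$ with generator $\cL$ is observed through $dI=k(\Xi)ds+dB$, where the Brownian motion $B$ is independent of the initial data and of the noise driving $\Xi$. The unnormalized conditional distribution of $\Xi$ is a weak solution of the Zakai equation, that is, of \eqref{spde} with $R^0=R^1=0$, see \cite[Chapter 3]{BC}. If its initial density is a Schwartz function, then by uniqueness in a space of negative order it equals the smooth solution $\rho$. Thus, for bounded stopping times $\tau$,
\begin{equation}\label{law}
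\text{the law of (observation up to $\tau$, $\Xi_\tau$) is }\ \rho_\tau(\xi)\,d\xi\,d\PP^0 .
\end{equation}

\subsection{Kalman-Bucy filter}\label{sec:KB}
In this subsection $0\le t_0<T$, $X_0$ is Gaussian, and
\[
dX=F_tX\,dt+C_t\,dW,\qquad dY=H_tX\,dt+dU,\qquad dY'=H'_tX\,dt+dU',
\]
with bounded measurable matrices. The mode does not affect $X$. Given the past of $Y$, the signal has law $\cN(\hat x_t,P_t)$, where
\[
d\hat x=F\hat x\,dt+PH^*(dY-H\hat x\,dt),\qquad \dot P=FP+PF^*-PH^*HP+CC^*,
\]
and the innovation $dY-H\hat x\,dt$ is a Brownian motion \cite[Chapter 6]{BC}. Let $v$ and $v'$ be the values obtained with $Y$ and $Y'$.

\begin{theorem}\label{thm:KB}
The following are equivalent.
\begin{enumerate}
\item[(a)] $v\ge v'$ whenever $f_i$ and $c_{i,j}\ge0$ are bounded and uniformly Lipschitz in $x$.
\item[(b)] $v\ge v'$ for all problems with two modes, payoffs in $C_b^\infty$ and constant positive costs.
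\item[(c)] $P_t\le P'_t$ for all $t\in[t_0,T]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (a) implies (b). Suppose that (c) fails. Then $u\cdot P_tu>u\cdot P'_tu$ on a subinterval of $[t_0,T]$, for some $u$, so $u\cdot\hat x_t$ has a smaller variance than $u\cdot\hat x'_t$ there. Take $f_1=0$ and $f_2=\chi(t)\,u\cdot(x-\E X_t)$, with a non-zero smooth $\chi\ge0$ supported in this interval. Without costs,
\[
v=(2\pi)^{-1/2}\int\chi(t)\operatorname{Var}(u\cdot\hat x_t)^{1/2}dt<v'.
\]
The strict inequality survives an approximation of $f_2(X_t,t)$ in $L^1(dt\,d\PP)$ by payoffs in $C_b^\infty$, followed by the introduction of a small constant cost. So (b) implies (c).

Assume (c). Let $\eta>0$, let $\dot\Phi=F\Phi$ with $\Phi_{t_0}=\Id$, and let $Z$ be an independent standard normal vector. The owner of $Y$ forms
\[
M_t=\hat x_t+\sqrt\eta\,\Phi_tZ,\qquad Q_t=P'_t-P_t+\eta\,\Phi_t\Phi_t^*>0 .
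\]
Subtracting the two Riccati equations gives
\begin{equation}\label{Qric}
\dot Q=FQ+QF^*+PH^*HP-Q\hat H^*\hat HQ,\qquad \hat H=H'P'Q^{-1}.
\end{equation}
We construct a path $\tilde Y$, and we let $m$ be the result of applying the Kalman-Bucy filter of the second sensor to $\tilde Y$. The law of $M_{t_0}$ is that of $\hat x'_{t_0}$ convolved with $\cN(0,Q_{t_0})$. Hence, given $M_{t_0}$, we can draw $\tilde Y$ on $[0,t_0]$ so that it has the law of $Y'$ and $M_{t_0}-m_{t_0}$ is $\cN(0,Q_{t_0})$, independent of it. For $t>t_0$ put
\[
d\tilde Y=H'm\,dt+\hat H(M-m)\,dt+dB,
\]
where $B$ is a new Brownian motion.

Now regard $M$ as a signal, observed through $\hat HM\,dt+dB$ and through $\tilde Y$ on $[0,t_0]$. This observation generates the filtration of $\tilde Y$. By \eqref{Qric} its error covariance is $Q$, and its gain is $Q\hat H^*=P'H'^*$. So its filter is $m$ and its innovation is $d\tilde Y-H'm\,dt$. Consequently $\tilde Y$ has the law of $Y'$. Moreover, given $\tilde Y$ up to a stopping time $\tau\in[t_0,T]$, the vector
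\[
X_\tau+\sqrt\eta\,\Phi_\tau Z=M_\tau+(X_\tau-\hat x_\tau)
\]
has law $\cN(m_\tau,Q_\tau+P_\tau)=\cN(m_\tau,P'_\tau+\eta\Phi_\tau\Phi_\tau^*)$. By the Lipschitz assumption, a fixed strategy earns the same with $\tilde Y$ as with $Y'$, up to $O(\sqrt\eta)$. Letting $\eta\to0$ proves (a).
\end{proof}

\section{The imitation principle}\label{sec:imit}
\noindent
We return to the assumptions of Section \ref{sec:prel} and fix a problem in $\cP$.

\begin{definition}
An observation $O$ \emph{$\delta$-imitates} an observation $O'$ if the following holds for each strategy $\mu$ based on $O'$. Using $O$ and independent randomization one can construct a path $\tilde O$, whose part up to time $t$ is available at time $t$ for every $t\ge t_0$. When the facility is run with $\mu(\tilde O)$, the law of $(\tilde O_{\cdot\wedge\tau},X_\tau)$ is within $\delta$ of the law of $(O'_{\cdot\wedge\tau},X_\tau)$ under $\mu(O')$, for every stopping rule $\tau$ on the path space with values in $[t_0,T]$.
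\end{definition}

\begin{lemma}\label{lem:imit}
If $O$ $\delta$-imitates $O'$, then the values satisfy $v_{O'}\le v_O+C\sqrt\delta$, where $C$ depends only on $T$ and $L$.
\end{lemma}

\begin{proof}
We may assume $0<\delta\le1$. It suffices to consider strategies $\mu$ for $O'$ with $J(\mu)\ge-T$. Their expected total cost is at most $2T$. The numbers $\bar c_j=c_{\xi_{j-1},\xi_j}(0,\tau_j)1_{\{\tau_j\le T\}}$ are observable, and $\E\sum\bar c_j\le2TL$ by \eqref{class}. For $\ell>0$, let $\mu^\ell$ omit all switches from the first $j$ with $\bar c_1+\dots+\bar c_j>\ell$ onwards. It differs from $\mu$ with probability at most $2TL/\ell$ and never pays more. Hence $J(\mu^\ell)\ge J(\mu)-4T^2L/\ell$.

For $0<u<\ell$ let $j(u)$ be the first switch of $\mu^\ell$, if any, for which $\bar c_1+\dots+\bar c_j>u$. The total cost of $\mu^\ell$ is
\[
\int_0^\ell \frac{c_{\xi_{j-1},\xi_j}(X_{\tau_j},\tau_j)}{\bar c_j}\Big|_{j=j(u)}\,1_{\{j(u)\text{ exists}\}}\,du .
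\]
The integrand is bounded by $L$. It is a function of the stopped path and of the signal at a single stopping time. So is the running payoff at each time $t$. Therefore $\mu^\ell(\tilde O)$ earns at least $J(\mu^\ell)-(T+L\ell)\delta$. Take $\ell=\delta^{-1/2}$.
\end{proof}

Let $t_1=t_0/2$. Besides $Y$ we shall use the observations
\[
Y^-=(Y_t-Y_{t_1})_{t\ge t_1},\qquad Y^+=(X_{t_1},Y^-),
\]
with values $v^-$ and $v^+$. The owner of $Y^+$ can simulate $Y$ on $[0,t_1]$ from its conditional law given $X_{t_1}$. By the Markov property,
\begin{equation}\label{sandwich}
v^-(Gh)\le v(Gh)\le v^+(Gh).
\end{equation}

The variable $X_{t_1}$ has a positive density $p\in C_b^\infty$. For uniformly elliptic diffusions with coefficients in $C_b^\infty$ one has $\E\,\partial^\alpha\phi(X_{t_1})=\E[\phi(X_{t_1})\Psi_\alpha]$, with weights $\Psi_\alpha$ whose moments are all bounded, uniformly in the starting point \cite{KS}. Conditioning on $X_{t_1}$ gives
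\begin{equation}\label{score}
\int|\partial^\alpha p/p|^q\,p\,dx<\infty\qquad\text{for all $\alpha$ and $q\ge1$.}
\end{equation}

\section{The imitation scheme}\label{sec:scheme}
\noindent
In this section $h$ and $h'$ are regular and
\begin{equation}\label{gap}
Q:=P'-P\ge c\,\Id .
\end{equation}
We construct from $Y^+$ a substitute for $Y'^-$. We put $\ep=G^{-1/2}$ and fix an integer $N\ge1$.

\subsection{Step 1 -- Fast time and tracking}
We use the time $s=(t-t_1)/\ep^2$, which runs over $[0,S]$ with $S=(T-t_1)/\ep^2$. Increments of the Brownian motions and of the observations are multiplied by $1/\ep$. Then
\[
dX=\ep^2b_\mu(X)\,ds+\ep\sigma(X)\,dW,\qquad dY=\ep^{-1}h(X)\,ds+dU,
\]
where $b_\mu$ is the current drift, equal to $b$ before $t_0$.

Let $\gamma=\gamma_m(e,w)$ be the density of $\cN(0,P(m))\otimes\cN(0,Q(m))$, and let $\gamma'=\gamma'_m(z)$ be that of $\cN(0,P'(m))$. Knowing $x=X_{t_1}$, the manager draws $(e_0,w_0)$ from $\gamma_x$ and sets $M_0=x-\ep e_0$ and $m_0=M_0-\ep w_0$. With a new Brownian motion $B$, he then runs
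\begin{align}
dM&=K(M)\big(\ep\,dY-h(M)\,ds\big),& dI&=k\Big(\frac{M-m}\ep\Big)ds+dB,\label{fake}\\
dm&=\ep K'(m)(\beta\,ds+dI),& dY'&=\big(\ep^{-1}h'(m)+\beta\big)ds+dI.\label{track}
\end{align}
The function $k$ and the vector $\beta$ will be functionals of $(m_0,I)$. We call this the \emph{imitated model}.

In the \emph{genuine model}, $m_0$ is drawn in the same way, but $Y'$ is the true observation of $h'$. Then \eqref{track} defines $m$ and $I$, and
\begin{equation}\label{true}
dI=\Big(\eta\Big(\frac{X-m}\ep\Big)-\beta\Big)ds+dU',\qquad \eta(z)=\frac{h'(m+\ep z)-h'(m)}\ep .
\end{equation}
As reference law $\PP^0$ we take the law under which $m_0$ has density $p$ and $I$ is an independent Brownian motion.

\subsection{Step 2 -- The equations to be solved}
Let $0\le\chi\le1$ be smooth, equal to one on the unit ball and to zero outside the ball of radius two. Apart from the cut-off $\chi$, the generator of $(X,M)$ is
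\begin{equation}\label{gen}
\begin{split}
\cL={}&\ep^2\big(\tfrac12a(x):\nabla_x^2+b_\mu(x)\cdot\nabla_x\big)+\tfrac12\ep^2a(y):\nabla_y^2\\
&+\chi(x-y)K(y)(h(x)-h(y))\cdot\nabla_y .
\end{split}
\end{equation}
Introduce the local variables
\[
e=(x-y)/\ep,\qquad w=(y-m)/\ep,\qquad z=e+w .
\]
For fixed $m$, the operator $\cL$ in these variables and the function $\eta$ have Taylor expansions in $\ep$, with coefficients polynomial in $(e,w)$. By \eqref{ric} the leading terms are $H'z$ for $\eta$, and
\[
\cL_0=\tfrac12a:\nabla_e^2+\tfrac12a:(\nabla_w-\nabla_e)^2+aP^{-1}e\cdot(\nabla_w-\nabla_e).
\]
Here and below matrices are evaluated at $m$. Put
\[
(\Pi u)(z)=\int u(z-w,w)\,dw .
\]
Let $\cD=K'^*\nabla_w$ on functions of $(e,w)$, and $\cD=K'^*\nabla_z$ on functions of $z$. Then $\Pi\gamma=\gamma'$, $\Pi\nabla_e=\Pi\nabla_w=\nabla_z\Pi$, and $\Pi\cD=\cD\Pi$.

In the moving variables $(e,w)$, the Zakai equation of the imitated model and its initial condition read
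\begin{align}
d\varrho&=\big[\cL^*\varrho+\tfrac12\cD\cdot\cD\varrho+\cD\cdot((k+\beta)\varrho)\big]ds+\big[k\varrho+\cD\varrho\big]\cdot dI,\label{Z}\\
\varrho_0&=p(m_0+\ep z)\,\gamma_{m_0+\ep z}(e,w)/p(m_0).\label{init}
\end{align}
The change of variables is checked in \eqref{back} below. The marginal $\Pi\varrho$ solves the Zakai equation of the genuine model provided that
\begin{equation}\label{unb}
\Pi(k\varrho)=(\eta-\beta)\,\Pi\varrho .
\end{equation}
This is the conditional unbiasedness mentioned in the introduction. We shall solve \eqref{Z}--\eqref{unb} modulo $\ep^{N+1}$, with $k$ depending on $w$ but not on the unobserved variable $e$.

\subsection{Step 3 -- The leading order}
Let $k_0(w)=H'P'Q^{-1}w$, as in the proof of Theorem \ref{thm:KB}. Regarding $k_0$ and $H'z$ as multiplication operators, put
\[
\cA=\cL_0^*+\tfrac12\cD\cdot\cD+\cD\cdot k_0,\qquad \cB=k_0+\cD,\qquad \cB'=H'z+\cD .
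\]
Let $\cH_r$ be the span of the derivatives $\partial^\alpha\gamma$ in $(e,w)$ of order $|\alpha|=r$, and let $\cH_{-1}=0$. The direct sum of these spaces consists of the polynomial multiples of $\gamma$. Let $\cW_r\subset\cH_r$ be spanned by the derivatives in $w$ only. Define a linear map $\cE$ by $\cE\partial^\alpha\gamma'=\partial_w^\alpha\gamma$. Then $\Pi\cE$ is the identity, and every element in the range of $\cE$ is $\gamma$ times a polynomial in $w$. Finally put
\[
\cC=\cE\,(H'z\,\Pi-\Pi k_0)=\cE\,(\cB'\Pi-\Pi\cB).
\]

\begin{lemma}\label{lem:spec}
We have $\cA\gamma=0$, $\cB\gamma=0$ and $\Pi(k_0\gamma)=H'z\,\gamma'$. The components of $\cB$ and $\cC$ map $\cH_r$ into $\cH_{r-1}$. The operator $\cA+\cD\cdot\cC$ maps $\cH_r$ into itself. For $r\ge1$ its eigenvalues on $\cH_r$ have real part at most $-c$, uniformly in $m$.
\end{lemma}

\begin{proof}
Since $K'^*=H'P'$, we have $\cB\gamma=0$ and $\cB'\gamma'=0$. Hence $\Pi(k_0\gamma)=-\cD\gamma'=H'z\gamma'$. Also $\cB\partial^\alpha\gamma=[k_0,\partial^\alpha]\gamma$, which has order $|\alpha|-1$ because $k_0$ is linear. The same holds for $\cB'$, and therefore for $\cC$.

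By \eqref{ric}, $\cD\cdot\cD=a:\nabla_w^2$ and $K'k_0=aQ^{-1}w$. So $\cA$ is the forward operator of the Ornstein-Uhlenbeck process with drift and diffusion matrices
\[
\mathsf M=\begin{pmatrix}-aP^{-1}&0\\ aP^{-1}&-aQ^{-1}\end{pmatrix},\qquad
\mathsf S=\begin{pmatrix}2a&-a\\-a&2a\end{pmatrix}.
\]
The matrix $\mathsf V=\operatorname{diag}(P,Q)$ satisfies $\mathsf M\mathsf V+\mathsf V\mathsf M^*+\mathsf S=0$, so $\cA\gamma=0$. For a constant vector $u$ we have $\cA\partial_u=\partial_u\cA+\partial_{\mathsf Mu}$. Thus $\cA$ preserves $\cH_r$, and its eigenvalues there are sums of $r$ eigenvalues of $\mathsf M$. The eigenvalues of $\mathsf M$ are at most $-c$, because $aP^{-1}$ and $aQ^{-1}$ are products of two uniformly positive definite matrices.

The matrix $\mathsf M$ preserves the $w$-directions, so $\cA$ preserves $\cW_r$. The operator $\cD\cdot\cC$ maps $\cH_r$ into $\cW_r$. Hence $\cA+\cD\cdot\cC$ preserves $\cW_r$ and agrees with $\cA$ on $\cH_r/\cW_r$. It remains to find its spectrum on $\cW_r$. Since $\Pi\cL_0^*=\frac12a:\nabla_z^2\,\Pi$,
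\begin{align*}
\Pi(\cA+\cD\cdot\cC)&=a:\nabla_z^2\,\Pi+\cD\cdot\Pi k_0+\cD\cdot(H'z\,\Pi-\Pi k_0)=\cA'\Pi,\\
\cA'u&=a:\nabla_z^2u+\nabla_z\cdot(aP'^{-1}z\,u).
\end{align*}
Now $\Pi$ maps $\cW_r$ bijectively onto the span of $\partial^\alpha\gamma'$, $|\alpha|=r$. The operator $\cA'$ is again of Ornstein-Uhlenbeck type, with $\cA'\gamma'=0$. Its eigenvalues on this span are sums of $r$ eigenvalues of $-aP'^{-1}$, and the lemma follows.
\end{proof}

\subsection{Step 4 -- The higher orders}
We look for
\begin{equation}\label{ansatz}
\begin{gathered}
\varrho=\gamma_m+\sum_{j=1}^N\ep^j\psi_j,\qquad k=\sum_{j=0}^N\ep^jk_j(w),\qquad\beta=\sum_{j=1}^N\ep^j\beta_j,\\
\psi_j=\sum_{|\alpha|\le d_j}\theta_{j,\alpha}\,\partial^\alpha\gamma_m ,
\end{gathered}
\end{equation}
where $\theta=(\theta_{j,\alpha})$ is a finite-dimensional process and the $k_j$ are polynomials. We call a quantity \emph{tame} if it is a polynomial in $\theta$ whose coefficients are $C_b^\infty$-functions of $m$. The coefficients may depend on the current drift $b_\mu$, with bounds and degrees uniform over $\cP$.

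\begin{proposition}\label{prop:exp}
There are tame $\beta_j$, polynomials $k_j$ with tame coefficients, and a stochastic differential equation for $\theta$ driven by $I$, such that \eqref{Z}--\eqref{unb} hold up to and including the order $\ep^N$. The initial value of $\theta$ is a function of $m_0$, independent of $\ep$, with all moments finite under $\PP^0$. The components $\theta_{j,0}$ are constant in time. For $r\ge1$, the block $\vartheta=(\theta_{j,\alpha})_{|\alpha|=r}$ satisfies
\begin{equation}\label{block}
d\vartheta=(\mathsf A_r(m)\vartheta+F)\,ds+F'\,dI .
\end{equation}
Here $\mathsf A_r$ is the matrix of $\cA+\cD\cdot\cC$ on $\cH_r$. The terms $F,F'$ are tame, and they only involve $\theta_{i,\alpha}$ with $i<j$, or with $i=j$ and $|\alpha|>r$.
\end{proposition}

\begin{proof}
The equations of order zero hold by Lemma \ref{lem:spec}. Suppose that the terms of order less than $j$ have been constructed. Write $d^\circ\psi_j=\sum_\alpha(d\theta_{j,\alpha})\partial^\alpha\gamma_m$. By It\^o's formula and \eqref{track}, every term of $d\psi_j-d^\circ\psi_j$ carries a factor $\ep$. The coefficients of $\ep^j$ in \eqref{Z} and \eqref{unb} therefore give
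\begin{align}
d^\circ\psi_j&=\big[\cA\psi_j+\cD\cdot((k_j+\beta_j)\gamma)+r^0\big]ds+\big[\cB\psi_j+k_j\gamma+r^1\big]\cdot dI,\label{Zj}\\
\Pi((k_j+\beta_j)\gamma)&=(H'z\,\Pi-\Pi k_0)\psi_j+r^2 .\label{unbj}
\end{align}
The terms $r^0,r^1$ are polynomial multiples of $\gamma$, and $r^2$ is a polynomial multiple of $\gamma'$. Their coefficients are tame and involve only $\theta_i$ with $i<j$. Moreover $\int r^0=0$, since each term of $r^0$ is a derivative in $(e,w)$ or a multiple of a derivative of $\gamma_m$ with respect to $m$.

Define $\beta_j$ and $k_j$ by
\[
\beta_j=\int\big[(\cB+\cC)\psi_j+\cE r^2+r^1\big]\,de\,dw,\qquad (k_j+\beta_j)\gamma=\cC\psi_j+\cE r^2 .
\]
Then $k_j$ is a polynomial in $w$ alone and \eqref{unbj} holds. Equation \eqref{Zj} becomes
\begin{align*}
d^\circ\psi_j={}&\big[(\cA+\cD\cdot\cC)\psi_j+\cD\cdot\cE r^2+r^0\big]ds\\
&+\big[(\cB+\cC)\psi_j+\cE r^2+r^1-\beta_j\gamma\big]\cdot dI .
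\end{align*}
We take this as the equation for $\theta_j$. To match \eqref{init}, we start it at
\[
\psi_j|_{s=0}=\frac{(z\cdot\nabla_m)^j[p(m)\gamma_m]}{j!\,p(m)}\Big|_{m=m_0}.
\]
These initial coefficients have all moments by \eqref{score}. By Lemma \ref{lem:spec}, the operators acting on $\psi_j$ do not raise the order. So the equation is closed if $d_j$ is at least the order of the initial value and of the inhomogeneous terms. Both brackets have integral zero, hence $\theta_{j,0}$ is constant. Taking the components in $\cH_r$ gives \eqref{block}.
\end{proof}

\subsection{Step 5 -- Localization}
For a small $\iota>0$, depending on $N$, put
\[
\zeta=\inf\{s:|\theta_s|\ge\ep^{-\iota}\},\qquad\hat k(w)=\chi(\ep^\iota w)k(w),\qquad\hat\eta(z)=\chi(\ep z)\eta(z).
\]
From now on $\varrho$ denotes the finite sum in \eqref{ansatz}. The scheme is \eqref{fake}--\eqref{track} with $\hat k$ in place of $k$, together with the equation for $\theta$. It is run until $\zeta$, after which the manager puts $dY'=dB$. The coefficients are locally Lipschitz between the switching times, so the scheme has a unique strong solution.

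We choose $\iota$ so small that the following holds for $s<\zeta$ and small $\ep$. First,
\begin{equation}\label{bounds}
|\beta|\le1,\qquad|\hat k|+|\hat\eta|\le C/\ep .
\end{equation}
Second, $\varrho$ satisfies \eqref{Z} and \eqref{unb}, with $\hat k$ and $\hat\eta$ in place of $k$ and $\eta$, up to additive remainders $R^0ds+R^1\cdot dI$ and $R^2$ such that
\begin{equation}\label{rem}
\begin{split}
|R^0|+|R^1|+|\nabla R^1|&\le C\ep^N\exp(-c|e|^2-c|w|^2),\\
|R^2|&\le C\ep^N\exp(-c|z|^2).
\end{split}
\end{equation}
Indeed, by Proposition \ref{prop:exp} and Taylor's formula, the remainders are at most $\ep^{N+1}$ times a fixed polynomial in $|\theta|$ and the local variables, times a Gaussian. The cut-offs in $\cL$ and $\hat\eta$ do not alter the Taylor coefficients. The cut-off in $\hat k$ acts only where $|w|\ge\ep^{-\iota}$, and there the Gaussian is smaller than every power of $\ep$.

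\section{Convergence analysis}\label{sec:conv}
\noindent
Define the largest loss caused by using $h$ in place of $h'$,
\[
\Delta_G(h,h')=\sup_{\cP}\big(v(Gh')-v(Gh)\big).
\]

\begin{theorem}\label{thm:main}
Let the assumptions of Section \ref{sec:prel} hold. Let $h$ be a regular sensor, let $h'$ be any sensor, and let $\kappa^*=\kappa^*(h,h')$ be given by \eqref{kappa}.
\begin{enumerate}
\item[(i)] If $\kappa>\kappa^*$, then $\Delta_G(\kappa h,h')=O(G^{-N})$ as $G\to\infty$, for every $N$.
\item[(ii)] If $h'$ is also regular and $0<\kappa<\kappa^*$, then
\[
\liminf_{G\to\infty}\Delta_G(\kappa h,h')>0.
\]
Moreover there is a problem independent of $G$, with two modes, smooth payoffs, zero costs and $b_i=b$, for which
\[
\limsup_{G\to\infty}\,G\,\big(v(Gh')-v(\kappa Gh)\big)>0 .
\]
\end{enumerate}
\end{theorem}

By \eqref{sandwich}, $v(Gh')-v(Gh)\le E_1+E_2+E_3$, where
\begin{align*}
E_1&=v^+(Gh')-v^-(Gh'),\\
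E_2&=v^-(Gh')-v^+(Gh),\\
E_3&=v^+(Gh)-v^-(Gh).
\end{align*}
We estimate these three errors and then turn to the lower bounds.

\subsection{Preliminary lemmas}

\begin{lemma}\label{lem:mom}
Assume \eqref{gap}. For every $q\ge1$ and all sufficiently small $\ep$,
\[
\sup_{s\le S}\E^0\big[|\theta_s|^q1_{\{s<\zeta\}}\big]\le C_q,\qquad\PP^0(\zeta\le S)\le C_q\ep^q .
\]
\end{lemma}

\begin{proof}
We treat the blocks \eqref{block} in order of increasing $j$ and, for fixed $j$, decreasing $r$. The constant blocks need no argument. By Lemma \ref{lem:spec}, $\mathsf A_r(m)$ stays in a compact set of stable matrices. The solution of $\mathsf A_r^*\Gamma+\Gamma\mathsf A_r=-\Id$ is therefore uniformly positive definite and of class $C_b^\infty$ in $m$. Put $V=1+\vartheta\cdot\Gamma(m)\vartheta$. Before $\zeta$, the drift and diffusion coefficients of $m$ are $O(\ep)$, by \eqref{bounds}. It\^o's formula and Young's inequality show that, for small $\ep$, the drift of $V^q$ is at most
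\[
-c_qV^q+C_q(1+|F|+|F'|)^{2q}.
\]
By induction, the last term has bounded expectation on $\{s<\zeta\}$. Stopping $\exp(c_qs)V^q$ at $\zeta$ gives the first claim. Stopping $V^q$ itself gives $\E^0V_{S\wedge\zeta}^q\le C_q(1+S)$. Hence $\PP^0(\zeta\le S)\le C_q\ep^{2q\iota-2}$, and $q$ is arbitrary.
\end{proof}

The point of the next lemma is that its bound does not grow exponentially with $S$.

\begin{lemma}\label{lem:L1}
Let $u$ be a Sobolev solution of \eqref{spde} up to a stopping time $\tau\le S$. Assume that $S\ge1$ and $|k|\le\Lambda$ with $\Lambda\ge1$. Let $\omega(\xi)=(1+|\xi-\bar\xi|^2)^{q/2}$, where $\bar\xi\in\R^q$ is known at time zero. Then
\[
\E^0\|u_\tau\|_1\le\E^0\|u_0\|_1+\E^0\!\int_0^\tau\|R^0\|_1ds+C\Lambda^2S\Big(\E^0\!\int_0^\tau\|\omega R^1\|_2^2\,ds\Big)^{1/2}.
\]
Here $C$ depends only on $q$ and on the $C^2$-norms of the coefficients of $\cL$.
\end{lemma}

\begin{proof}
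Suppose first that $R^1=0$. By positivity, $|u|\le\bar u$, where $\bar u$ solves \eqref{spde} with data $|u_0|$ and $|R^0|$. Test this equation against $\phi_\alpha=\exp(-\alpha\sqrt{1+|\xi|^2})$, which satisfies $\cL\phi_\alpha\le C\alpha\phi_\alpha$ for $0<\alpha\le1$. Taking expectations and letting $\alpha\to0$ gives the claim in this case.

In general, let $g$ solve
\[
dg=(\cL^*g-\lambda g)\,ds+(kg+R^1)\cdot dI,\qquad g_0=0 .
\]
Since $2g\cL^*g\le\cL^*(g^2)+g^2\cL^*1$, we have $2\int\omega^2g\,\cL^*g\le C\|\omega g\|_2^2$. The drift of $\|\omega g\|_2^2$ is thus at most
\[
(C+2\Lambda^2-2\lambda)\|\omega g\|_2^2+2\|\omega R^1\|_2^2.
\]
Choose $\lambda=C+\Lambda^2$. By the Cauchy-Schwarz inequality,
\[
\big(\E^0\|g_{s\wedge\tau}\|_1\big)^2\le C\,\E^0\|\omega g_{s\wedge\tau}\|_2^2\le C\,\E^0\!\int_0^\tau\|\omega R^1\|_2^2\,ds
\]
for all $s\le S$. Finally, $u-g$ solves \eqref{spde} with $R^0+\lambda g$ in place of $R^0$ and with $R^1=0$. The first case applies to it.
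\end{proof}

\subsection{Step 1: Controlling $E_1$ and $E_3$}
These errors measure how well the filter remembers its initial condition. Exponential stability of filters is a well-studied subject, see \cite{AZ}. We need a bound which is explicit in $G$, and we give a direct proof.

\begin{proposition}\label{prop:forget}
If $h$ is regular, then $v^+(Gh)-v^-(Gh)\le C\exp(-cG)$, uniformly over $\cP$.
\end{proposition}

\begin{proof}
We may assume that $G$ is large, and we use fast time. Let $\ell=\lfloor(t_0-t_1)/\ep^2\rfloor$, let $x_j$ be the signal at time $s=j$, and let $y_j(s)=Y_{j+s}-Y_j$ for $0\le s\le1$. Write $y=(y_j)_{j<\ell}$. Given $y$, the vector $(x_0,\dots,x_\ell)$ has density proportional to $p(x_0)\prod_jg(x_j,x_{j+1};y_j)$, where the positive kernel $g$ is defined by
\[
\int g(x,x';y_j)\phi(x')\,dx'=\E_x\Big[\phi(X_1)\exp\Big(\int_0^1\frac{h(X)}\ep\cdot dy_j-\int_0^1\frac{|h(X)|^2}{2\ep^2}\,ds\Big)\Big].
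\]
The integral against $y_j$ is defined by integration by parts.

\emph{A bound on the kernel.} Fix $A>0$. Suppose that $\hat y(s)=y_j(s)-s\,h(\bar x)/\ep$ is bounded by $A$, for some point $\bar x$. We claim that the values of $g(\cdot,\cdot;y_j)$ on $\{|x-\bar x|\le A\ep,\ |x'-\bar x|\le A\ep\}$ are comparable, with a constant depending on $A$ but not on $\ep$, $\bar x$ or $y_j$.

Put $Z=(X-\bar x)/\ep$ and $\bar h(z)=(h(\bar x+\ep z)-h(\bar x))/\ep$. The generator $\cL_Z$ of $Z$ is elliptic with smooth bounded coefficients, uniformly in $\ep$ and $\bar x$. Up to a term independent of the signal, the exponent above equals
\[
\bar h(Z_1)\cdot\hat y(1)-\int_0^1\hat y\cdot d\bar h(Z)-\frac12\int_0^1|\bar h(Z)|^2ds .
\]
By Girsanov's theorem, $g$ is therefore a constant multiple of $\exp(\bar h(z')\cdot\hat y(1))$ times the fundamental solution, over unit time, of
\[
\cL_Z-(a\,D\bar h^*\hat y)\cdot\nabla+V,\qquad V=\tfrac12|\sigma^*D\bar h^*\hat y|^2-\hat y\cdot\cL_Z\bar h-\tfrac12|\bar h|^2 .
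\]
The drift is bounded, and $-C(1+|z|^2)\le V\le C$. By Aronson's estimates \cite{Ar}, the unit-time transition density of a uniformly elliptic diffusion with Lipschitz diffusion matrix and bounded coefficients is bounded above. Its version killed outside a ball is bounded below on a smaller concentric ball. Both bounds depend only on the radii and on the bounds for the coefficients. This proves the claim.

\emph{Exchanging two copies.} Let $(\tilde x_j)$ be a copy of $(x_j)$, conditionally independent given $y$. Condition on $y$ and on the unordered pairs $\{x_j,\tilde x_j\}=\{x_j^+,x_j^-\}$, labelled lexicographically. Let $\epsilon_j=\pm1$ record which of the two points is $x_j$. The conditional weight of a sequence of signs is a product whose $j$-th factor depends only on $\epsilon_j\epsilon_{j+1}$. Hence $\epsilon_\ell$ is uniform, and the products $\epsilon_j\epsilon_{j+1}$ are independent of it and of each other. Their means are $(\lambda_j-1)/(\lambda_j+1)$, where
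\[
\lambda_j=\frac{g(x_j^+,x_{j+1}^+;y_j)\,g(x_j^-,x_{j+1}^-;y_j)}{g(x_j^+,x_{j+1}^-;y_j)\,g(x_j^-,x_{j+1}^+;y_j)} .
\]
Replacing $x_0$ by $\tilde x_0$ reverses the sign of $\epsilon_0$. So the laws of $(x_0,y,x_\ell)$ and $(\tilde x_0,y,x_\ell)$ are within
\[
\delta=2\,\E\prod_{j<\ell}\Big|\frac{\lambda_j-1}{\lambda_j+1}\Big| .
\]

Call $j$ \emph{good} for $(x_j)$ if
\[
|x_{j+1}-x_j|\le A\ep\quad\text{and}\quad\sup_{s\le1}|y_j(s)-s\,h(x_j)/\ep|\le A.
\]
For large fixed $A$ this has probability at least $9/10$, conditionally on the past of $(X,Y)$ at time $j$. By Azuma's inequality, at least $3\ell/4$ indices are good, except with probability $\exp(-c\ell)$. The same is true for $(\tilde x_j)$, which has the same joint law with $y$. If $j$ is good for both, then $|h(x_j)-h(\tilde x_j)|\le2A\ep$. Since $h$ is regular, the four points appearing in $\lambda_j$ are then within $C\ep$ of $x_j$, and the bound on the kernel gives $C^{-1}\le\lambda_j\le C$. Outside the exceptional events there are at least $\ell/2$ such indices. Thus $\delta\le C\exp(-c\ell)$.

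At time $t_0$ the owner of $Y^-$ can draw $\tilde x_0$ and use it in place of $X_{t_1}$. The evolution after fast time $\ell$ is obtained from the two triples by the same Markov kernel. So $Y^-$ $\delta$-imitates $Y^+$, and Lemma \ref{lem:imit} completes the proof.
\end{proof}

\subsection{Step 2: Controlling $E_2$}

\begin{proposition}\label{prop:imit}
Let $h,h'$ be regular and assume \eqref{gap}. For small $\ep$, $Y^+$ $\delta$-imitates $Y'^-$ with $\delta=C\ep^{N-3n-8}$, uniformly over $\cP$.
\end{proposition}

\begin{proof}
Fix a strategy based on $Y'^-$. Up to time $\zeta$, the processes $m$, $\theta$, $Y'$ and the current mode are the same functionals of $(m_0,I)$ in the imitated and in the genuine model.

\emph{Models with cut-offs.} We first modify both models. In the imitated model we let $(X,M)$ have the generator \eqref{gen}, including the factor $\chi$. In the genuine model we replace $\eta$ by $\hat\eta$ in \eqref{true}. In both, $I$ is given zero drift after $\zeta$. Section \ref{sec:filter} now applies. Let $\rho(x,y)$ and $\rho'(x)$ be the two Zakai densities. Here $\rho_0$ is the density \eqref{init} written in the variables $(x,y)$, and $\rho'_0=\int\rho_0\,dy$. Put
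\[
\tilde\rho_s(x,y)=\ep^{-2n}\varrho_s\Big(\frac{x-y}\ep,\frac{y-m_s}\ep\Big),\qquad
\tilde\rho'_s(x)=\int\tilde\rho_s(x,y)\,dy .
\]
For fixed $y$ we have $dw=-K'(\beta\,ds+dI)$. By It\^o's formula and Step 5 of Section \ref{sec:scheme}, for $s<\zeta$,
\begin{equation}\label{back}
\begin{split}
\ep^{2n}d\tilde\rho&=d\varrho-\cD\varrho\cdot(\beta\,ds+dI)+\tfrac12\cD\cdot\cD\varrho\,ds-\cD\cdot(\hat k\varrho+\cD\varrho+R^1)\,ds\\
&=(\cL^*\varrho+R^0-\cD\cdot R^1)\,ds+(\hat k\varrho+R^1)\cdot dI .
\end{split}
\end{equation}
So $\tilde\rho$ solves the equation of $\rho$, up to remainders bounded in \eqref{rem}. Integrate \eqref{back} in $y$. The part of $\cL^*$ with derivatives in $y$ disappears, and $\Pi(\hat k\varrho)=(\hat\eta-\beta)\Pi\varrho+R^2$. So $\tilde\rho'$ solves the equation of $\rho'$, up to remainders of the same kind.

We apply Lemma \ref{lem:L1} to $\tilde\rho-\rho$ and to $\tilde\rho'-\rho'$, with $\Lambda=C/\ep$ and with the weight centred at $(m_0,m_0)$, respectively $m_0$. By Taylor's formula, integrated first with respect to $m_0$, the initial errors are at most $C\ep^{N+1}\sum_{|\alpha|\le N+1}\|\partial^\alpha p\|_1$. The drift remainders have $L^1$-norm $O(\ep^N)$. The remainders multiplying $dI$ have weighted $L^2$-norm at most $C\ep^{N-n}(1+|m_s-m_0|)^{2n}$. By \eqref{bounds}, $m_{s\wedge\zeta}-m_0$ is $O(1/\ep)$ in every $L^q(\PP^0)$. Thus, for every stopping time $\tau\le S\wedge\zeta$,
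\begin{equation}\label{close}
\E^0\|\rho_\tau-\tilde\rho_\tau\|_1+\E^0\|\rho'_\tau-\tilde\rho'_\tau\|_1\le\delta_1:=C\ep^{N-3n-5}.
\end{equation}
By \eqref{law}, the laws of $(m_0,I_{\cdot\wedge\tau},X_\tau)$ in the two modified models are within $\delta_1$.

\emph{Removing $\zeta$.} The total mass of $\tilde\rho_s$, and of $\tilde\rho'_s$, is $1+\sum_j\ep^j\theta_{j,0}$. It is constant in time and bounded in $L^2(\PP^0)$. Use \eqref{close} with $\tau=S\wedge\zeta$, together with Lemma \ref{lem:mom}. It follows that $\{\zeta\le S\}$ has probability $O(\delta_1)$ in both modified models.

\emph{Removing the cut-offs.} The first modified model agrees with the original one as long as $s<\zeta$ and $|X-M|\le1$. The second does so as long as $s<\zeta$ and $|X-m|\le1$. At a fixed time $s$, the probability that $s<\zeta$ and the distance in question exceeds $1/2$ is $O(\delta_1)$. This follows from \eqref{close} and the Gaussian decay of $\varrho$. Sum this bound over a grid of mesh $\ep$, which has $O(\ep^{-3})$ points. Before $\zeta$, the processes $X$, $M$ and $m$ of the modified models have drift and diffusion coefficients bounded uniformly in $\ep$, by \eqref{bounds}. The probability that one of them moves by more than $1/8$ between some two neighbouring grid points is therefore smaller than every power of $\ep$.

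Hence, except with probability $O(\ep^{-3}\delta_1)$, we have $\zeta>S$ and each modified model agrees with the original one on $[0,S]$. A stopping rule applied to $Y'$, and truncated at $\zeta$, is a stopping time of $(m_0,I)$. The proposition now follows from \eqref{close}.
\end{proof}

\subsection{Step 3: The lower bounds}
Here all problems have $b_i=b$. We first record a consequence of the last proof.

\begin{lemma}\label{lem:gauss}
Let $h$ be regular. There is an observation with filtration $\cG_t$, whose values lie between $v^-(Gh)$ and $v^+(Gh)$, and a $\cG_t$-adapted process $m_t$ with the following property. Put $Z_t=(X_t-m_t)/\ep$. If $\phi(z)$ is a $\cG_t$-measurable random function with $|\phi(z)|\le\min(1+|z|^3,\ep^{-3})$, then, uniformly in $\phi$ and $t\in[t_0,T]$,
\begin{equation}\label{bvm}
\E\,\phi(Z_t)=\E\int\phi\,d\cN(0,P(m_t))+O(\ep).
\end{equation}
\end{lemma}

\begin{proof}
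The pair $(2h,h)$ satisfies \eqref{gap}. Consider its genuine model with $N=3n+12$. Take the observation $(m_0,Y^-)$, and the process $m$ stopped at $\zeta$ and written in the original time. Since $m_0$ is a randomized function of $X_{t_1}$, the statement about the values holds. By the proof of Proposition \ref{prop:imit}, the joint law of the observation and $Z_t$ is within $O(\ep^4)$ of $1_{\{s<\zeta\}}\Pi\varrho_s(z)\,dz\,d\PP^0$. By Lemma \ref{lem:mom}, replacing $\Pi\varrho_s$ by its Gaussian leading term changes the integral of $\phi$ by $O(\ep)$. In particular the law of the observation is within $O(\ep)$ of $\PP^0$, so $\E^0$ may be replaced by $\E$.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $h,h'$ be regular, and suppose that $P(x)\le P'(x)$ fails at some point. Then both conclusions of Theorem \ref{thm:main} (ii) hold with $\kappa=1$.
\end{proposition}

\begin{proof}
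Choose a vector $u$ and a non-zero $\varphi\in C_c^\infty$ with $0\le\varphi\le1$, such that $u\cdot(P-P')u>0$ on the support of $\varphi$. By Proposition \ref{prop:forget} we may use, for each sensor, the observation of Lemma \ref{lem:gauss}. With zero costs the value is
\[
\int_{t_0}^T\E\max_i\E[f_i(X_t)\mid\cG_t]\,dt,
\]
because any progressively measurable choice of modes can be approximated by step processes. Recall that the densities of $X_t$, $t\in[t_0,T]$, are positive and uniformly bounded.

\emph{The worst case.} Let $\Phi(x)=\varphi(x)\exp(\mathrm i\,u\cdot x/\ep)$. Let the modes be the points $\alpha$ of a finite $\ep$-net of the complex unit disc, and put $f_\alpha=(2\operatorname{Re}(\bar\alpha\Phi)-|\alpha|^2)/3$. The value is
\[
\frac13\int_{t_0}^T\E\big|\E[\Phi(X_t)\mid\cG_t]\big|^2dt+O(\ep^2).
\]
By \eqref{bvm}, the conditional expectation equals $\Phi(m_t)\exp(-u\cdot P(m_t)u/2)$, up to $O(\ep)$ in $L^1$. Also $m_t-X_t\to0$ in probability. So the value tends to
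\[
\frac13\int_{t_0}^T\E\big[\varphi(X_t)^2\exp(-u\cdot P(X_t)u)\big]dt .
\]
This limit is strictly larger for $P'$ than for $P$, which proves the first conclusion.

\emph{A fixed problem.} Let $g(x)=\frac14\varphi(x)\sin(\lambda u\cdot x)$. For large fixed $\lambda$, the signed measure
\[
\nu(A)=\int_{t_0}^T\E\big[1_A(g(X_t))\,(\nabla g\cdot(P-P')\nabla g)(X_t)\big]dt
\]
has positive total mass. It is absolutely continuous, since the integrand vanishes where $\nabla g=0$. By Sard's theorem it is carried by the open set of regular values of $g$. So there is a smooth convex $\Psi$ such that $\Psi''$ has compact support among the regular values in $(-\frac12,\frac12)$, and $\int\Psi''d\nu>0$.

For $y\in\operatorname{supp}\Psi''$ consider the problem $f_1=0$, $f_2=g-y$. Put $\hat g_t=\E[g(X_t)\mid\cG_t]$ and
\[
l_t(y)=\E(g(X_t)-y)^+-\E(\hat g_t-y)^+\ge0 .
\]
Up to $C\exp(-cG)$, the difference $v(Gh')-v(Gh)$ equals $\int_{t_0}^T(l_t(y)-l'_t(y))\,dt$.

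We first show that $l_t(y)\le C\ep^2$. The density of $g(X_t)$ is bounded near $\operatorname{supp}\Psi''$. Applying \eqref{bvm} to the indicator of $\{|g(m_t)-y|\le r,\ |z|\le1\}$, we get
\[
\PP(|g(m_t)-y|\le r)\le C\,\PP(|g(X_t)-y|\le r+C\ep)+C\ep\le C(r+\ep).
\]
Compare with the rule which selects the second mode when $g(m_t)>y$. This gives
\[
l_t(y)\le C\,\E\big[\min(\ep|Z_t|,1)\,;\ |g(m_t)-y|\le C\ep|Z_t|\big].
\]
By \eqref{bvm} and the preceding bound, the right-hand side is at most $C\ep^2$.

Next we average over $y$. Put $V=(g(X_t)-g(m_t))/\ep$. By \eqref{bvm}, $V$ is bounded in $L^3$ and $\E[V\mid\cG_t]\to0$ in $L^1$, hence also in $L^2$. Taylor's formula at $\hat g_t$ and \eqref{bvm} give
\begin{align*}
\int\Psi''(y)\,l_t(y)\,dy&=\E\big[\Psi(g(X_t))-\Psi(\hat g_t)\big]=\frac{\ep^2}2\E\big[\Psi''(g(m_t))V^2\big]+o(\ep^2)\\
&=\frac{\ep^2}2\E\big[(\Psi''(g)\,\nabla g\cdot P\nabla g)(X_t)\big]+o(\ep^2).
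\end{align*}
Thus the functions $y\mapsto G\,(v(Gh')-v(Gh))$ are uniformly bounded above on $\operatorname{supp}\Psi''$, and their integrals against $\Psi''$ tend to $\frac12\int\Psi''d\nu>0$. By Fatou's lemma, their upper limit is positive for some $y$.
\end{proof}

\subsection{The final proof of Theorem \ref{thm:main}}
Let $\kappa>\kappa^*$, and suppose first that $h'$ is regular. The pair $(\kappa h,h')$ satisfies \eqref{gap}, because $P/\kappa\le(\kappa^*/\kappa)P'$. For this pair, $E_1$ and $E_3$ are exponentially small by Proposition \ref{prop:forget}. Proposition \ref{prop:imit} and Lemma \ref{lem:imit} give $E_2\le C\ep^{(N-3n-8)/2}$. Since $N$ is arbitrary, (i) follows.

If $h'$ is not regular, replace it by the regular sensor $h''(x)=(h'(x),\alpha x)$ with $\alpha>0$. This can only increase the values. As $\alpha\to0$, $\Sigma_{h''}=(\Sigma_{h'}^2+\alpha^2a)^{1/2}$ tends uniformly to $\Sigma_{h'}$. So $\kappa^*(h,h'')<\kappa$ for small $\alpha$, and (i) holds in general.

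If $\kappa<\kappa^*$, then $P/\kappa\le P'$ fails at some point. Proposition \ref{prop:lower}, applied to $(\kappa h,h')$, gives (ii). \qed

\section{Examples}\label{sec:ex}
\noindent
In this section $X$ is a standard Brownian motion with $X_0=0$, and $b_i=0$.

\subsection{Comparison with Fisher information}
Let $n=2$ and $u>0$, and let $h(x)=Ax$ and $h'(x)=A'x$, where
\[
A=\begin{pmatrix}2&-u\\-u&2u^2\end{pmatrix},\qquad A'=\begin{pmatrix}1&0\\0&u^2\end{pmatrix}.
\]
Then $\Sigma_h=A$ and $\Sigma_{h'}=A'$. The matrix $A-A'$ is non-negative and singular, so $\kappa^*=1$. On the other hand, $y=(u,2)$ gives $|Ay|=3u^2$ and $|A'y|\ge u$. Thus the Fisher information of $\kappa h$ dominates that of $h'$ only if $\kappa\ge1/(3u)$. This factor is arbitrarily large, whereas for switching problems any $\kappa>1$ suffices.

In this linear example the error covariance of the sensor $Gh$ is $(GA)^{-1}\tanh(GAt)$. By Theorem \ref{thm:KB}, if $\kappa>1$, $t_0>0$ and $G$ is large, then $v(\kappa Gh)\ge v(Gh')$ holds with no error term, for all bounded Lipschitz data. For small $t$ the covariance is $t\,\Id-G^2A^2t^3/3+O(t^5)$. So exact dominance with $t_0=0$ would force $\kappa^2A^2\ge A'^2$. This shows the role of the initial period of observation.

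\subsection{Non-linear sensors}
The factor $\kappa^*$ depends on a sensor only through $Dh^*Dh$. For $n=1$, the helix $h(x)=(\cos x,\sin x,x)$ and the linear sensor $\sqrt2\,x$ can therefore replace each other after any amplification $\kappa>1$.

More generally, let $h$ be regular with $A_-\le\Sigma_h\le A_+$, where $A_\pm$ are constant positive definite matrices, and put $h_\pm(x)=A_\pm x$. For every $\kappa>1$ and $N$,
\[
v(\kappa^{-1}Gh_-)-O(G^{-N})\le v(Gh)\le v(\kappa Gh_+)+O(G^{-N}).
\]
The value of the non-linear problem is thus enclosed between the values of two Kalman-Bucy problems, the setting for which the numerical method of \cite{LNO} was designed.

\section{Summary and future research}\label{sec:sum}
\noindent
For Kalman-Bucy filters, sensors are ranked in all switching problems with bounded Lipschitz data by their Riccati solutions. For smooth elliptic signals, regular sensors, large gain and $t_0>0$, the ranking over $\cP$ is given by the matrix field $\Sigma_h$. Under a uniformly strict inequality it holds up to an error smaller than every power of $1/G$.

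Several cases are not covered. Theorem \ref{thm:main} makes no claim at the critical value $\kappa=\kappa^*$. It requires the replacing sensor to be regular, which excludes a sensor with fewer components than the signal. For such sensors we only have the linear result, Theorem \ref{thm:KB}. We also do not know whether the loss is exponentially small when the coefficients are analytic.

\end{document}
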